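# Longest Circular Co-Substring Is Extremal in Convex Order among Circular LSH Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Longest Circular Co-Substring scheme (LCCS-LSH) obtains $m$ hash keys from $m$ Locality-Sensitive Hashing (LSH) functions by sliding a contiguous window around a circular string. Any other set of $k$ offsets could be rotated instead, with the same number of tables and the same expected number of collisions. We ask where the contiguous window stands among these shapes. We prove that for prime $m$, at every Hamming distance, its collision number is the largest in convex order. It therefore has the lowest recall and the most duplicate candidates. The statement fails for every composite $m$. The theorem also covers keys that take unequal numbers of values from several strings. In this form it extends Pollard's theorem to intersections of any number of translates of sets of any sizes, and it shows that arcs are the best sets for covering a circle at random. The proof bounds Chow groups of varieties of ideals in two variables.

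## 1 Introduction

LSH [11] is a standard approach to approximate nearest neighbor search. An LSH scheme groups hash values into keys and retrieves the objects that share a key with the query. Lei, Huang, Kankanhalli, and Tung [14] write $m$ hash values around a circle and rank objects by their longest run of agreement with the query, the LCCS. Retrieving the objects with an LCCS of length at least $k$ amounts to using $m$ tables, keyed by the rotations of $\{0,1,\dots,k-1\}$.

One could just as well rotate $\{0,1,3\}$ instead of $\{0,1,2\}$. Each table would have the same collision probability as before, and only the dependence between tables would change. Is there any shape, and any distance, for which the contiguous window finds more neighbors?

**Prior Work.** Two lines of work answer special cases or analogues of this question.

*Spaced Seeds.* Non-contiguous keys are widely used in sequence alignment [15]. Keich, Li, Ma, and Tromp [12] proved that on a line with independent matches, $t$ placements of any seed produce a hit at least as often as $t$ consecutive placements of the contiguous seed. Their induction starts at the leftmost placement. A circle has no such placement, and a shape spread around the circle cannot be cut open.

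*Sumsets Modulo a Prime.* When two strings differ in exactly two positions, the answer follows from the theorems of Cauchy–Davenport and Pollard [17]. Herdade, Kim, and Kopparty [8] extended Cauchy–Davenport to linear images of grids. In our language, they bound the probability of at least one collision when each of several strings has one mismatch. Their size condition requires a shape that occupies about half of the circle or more. In LSH, $k$ is only of order $\log m$.

**Our Method.** We compare the whole distribution of the number of colliding tables. The polynomial method first gives a bound that does not depend on the shape. This bound is the dimension of an explicit vector space, and the difficulty is to show that contiguous windows attain it. We identify the space with a quotient of a Chow group and cut the underlying variety into strata. Each stratum contributes at most the number of its coordinate points, and these points are the mismatch patterns for contiguous windows.

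**Contributions.** Our main result, Theorem 3.1, is a sharp comparison in convex order for all shapes, all weights, and all Hamming distances. For LCCS-LSH with prime $m$, it implies that every shape other than an arithmetic progression has strictly higher recall. It also gives rearrangement inequalities for sumsets and random coverings with no restriction on sizes. The results are theoretical. They compare recall at equal expected numbers of collisions, and they do not change the LSH exponent $\rho$.

**Organization.** Section 2 fixes notation and tools. Section 3 states the main theorem and reduces it to a segment version, which Section 4 proves. Section 5 derives the consequences. Section 6 reviews related work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Problem Settings

Unless stated otherwise, $m$ is prime and $\mathbb F=\mathbb Z_m$. We write $[k]=\{0,\dots,k-1\}$ and $x_+=\max(x,0)$.

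An object has $g$ circular hash strings of length $m$, called *rows*. LCCS-LSH has $g=1$. For an object and a query, let $E_b\subseteq\mathbb Z_m$ be the set of positions at which row $b$ differs. Hash functions are drawn independently, from one family per row. Hence, given the Hamming distances $e_b=|E_b|$, the sets $E_b$ are independent and uniform.

**Definition 2.1 (Convex Order).** We write $C\le_{cx}C'$ if $\mathbb E\,\psi(C)\le\mathbb E\,\psi(C')$ for every convex $\psi:\mathbb R\to\mathbb R$.

For bounded integer variables with equal means, it suffices to check $\psi(x)=(r-x)_+$ for integers $r$.

### 2.2 Algebraic Tools

Varieties are complex, reduced, and possibly reducible. Let $A(Z)=CH_*(Z)\otimes\mathbb F$ be the Chow group of $Z$ modulo $m$. It is a graded ring when $Z$ is smooth. An *affine bundle* is a map that is Zariski-locally a product with an affine space.

**Fact 2.1** ([6, Chapters 1, 3, 14] and [18, Lemma 2.2]).

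(a) *If $Z'\subseteq Z$ is closed, then $A(Z')\to A(Z)\to A(Z\setminus Z')\to0$ is exact. These maps commute with flat pullback and with Chern classes.*

(b) *Pullback along an affine bundle is an isomorphism.*

(c) *The bundle of $e$-dimensional subspaces of a rank $N$ vector bundle on $Z$ has Chow group $A(Z)^{\binom Ne}$. A basis is given by polynomials in the Chern classes of the tautological subbundle. For $e=1$, one can take $1,X,\dots,X^{N-1}$ with $X=c_1(\mathcal O(1))$.*

(d) *The ring $A(\mathrm{Gr}(e,N))$ consists of the symmetric polynomials in the Chern roots $x_1,\dots,x_e$ of the dual tautological subbundle, modulo the complete homogeneous polynomials $\sigma_j(x)$ with $j>N-e$.*

Let $R=\mathbb C[u,v]$ and $\mathfrak m=(u,v)$. Let $R_j$ be the space of forms of degree $j$, with $R_j=0$ for $j<0$.

**Fact 2.2 (Hilbert–Burch; see [4, Chapter 3]).** *A proper homogeneous ideal $I\subset R$ with $\dim_{\mathbb C}R/I<\infty$ has a minimal resolution*
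$$0\to\bigoplus_{l=1}^{s}R(-c_l)\xrightarrow{\ \varphi\ }\bigoplus_{i=0}^{s}R(-a_i)\xrightarrow{\ f\ }I\to0,\qquad \sum_i a_i=\sum_l c_l .$$
*The entry $\varphi_{il}$ lies in $R_{c_l-a_i}$, and it is zero unless $a_i<c_l$. The matrix $\varphi$ has rank $s$ at every point of $\mathbb P^1$, and $f$ is a nonzero scalar times its vector of signed maximal minors. Conversely, every such matrix gives a minimal resolution of its ideal of maximal minors. The number of $l$ with $c_l=j+2$ is $\dim\,(I:\mathfrak m)_j/I_j$.*

**Fact 2.3 (Bézout).** *Suppose that $n$ forms of positive degrees in $n$ variables over $\mathbb F$ have no common zero over $\overline{\mathbb F}$ except the origin. Then the dimension of the quotient ring is the product of their degrees.*

## 3 The Circular Search Framework

### 3.1 Definition of Shapes

**Definition 3.1.** A *shape* is a tuple $S=(S_1,\dots,S_g)$ of subsets of $\mathbb Z_m$. Its *weights* are $k_b=|S_b|$. Table $\tau\in\mathbb Z_m$ is keyed by the values at positions $\tau+S_b$ of row $b$, for all $b$. The *collision number* is
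$$C_S(E)=\#\{\tau\in\mathbb Z_m:(\tau+S_b)\cap E_b=\emptyset\text{ for all }b\}.$$
The *contiguous shape* with the same weights is $S^*=([k_1],\dots,[k_g])$.

For one row, $C_{S^*}\ge1$ exactly when the LCCS has length at least $k$.

**Example 3.1.** Take one row with $m=7$ and three mismatches. The 35 mismatch sets split as follows.

| Shape | $C=0$ | $C=1$ | $C=2$ |
|---|---|---|---|
| $\{0,1,2\}$ | 14 | 14 | 7 |
| $\{0,1,3\}$ | 7 | 28 | 0 |

Both shapes give $4/5$ collisions on average. Their recalls are $3/5$ and $4/5$, respectively. △

### 3.2 The Extremal Shape

**Theorem 3.1.** *Let $m$ be prime, let $S$ be any shape, and let $0\le e_b\le m$. If the $E_b$ are independent uniform $e_b$-subsets of $\mathbb Z_m$, then*
$$C_S\le_{cx}C_{S^*}.$$

We deduce this from a version in which only the tables in a set $T$ are used.

**Theorem 3.2.** *Let $T,S_b,Y_b\subseteq\mathbb F$ have sizes $t\ge1$, $k_b\ge1$, and $N_b$, where*
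$$t+k_b\le m,\qquad N_b\ge t+k_b-1,\qquad 0\le e_b\le N_b .$$
*Let $E$ range over tuples of $e_b$-subsets $E_b\subseteq Y_b$, and let $E^*$ range over tuples of $e_b$-subsets $E_b^*\subseteq[N_b]$. Put*
$$C(E)=\#\{\tau\in T:(\tau+S_b)\cap E_b=\emptyset\ \ \forall b\},$$
$$C^*(E^*)=\#\{\tau\in[t]:(\tau+[k_b])\cap E^*_b=\emptyset\ \ \forall b\}.$$
*Then for every integer $0\le r\le t$,*
$$\sum_E\,(r-C(E))_+\le\sum_{E^*}\,(r-C^*(E^*))_+ .$$

*Proof of Theorem 3.1.* Both variables have mean $m\prod_b\binom{m-k_b}{e_b}/\binom m{e_b}$. Rows with $e_b=0$ or $k_b=0$ impose no condition, so we discard them. If no row remains, or if some remaining $k_b$ equals $m$, the two variables are the same constant. Otherwise, let $k_1$ be the largest weight.

The collision number is invariant under rotating all the $E_b$ together. Thus $\mathbb E[\psi(C_S)\mathbf 1_{j\in E_1}]$ does not depend on $j$. Summing over $j$ shows that conditioning on $0\in E_1$ does not change the law of $C_S$. The same holds for $C_{S^*}$.

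After conditioning, only the tables in $T=\mathbb Z_m\setminus(-S_1)$ can collide, and $t=m-k_1$. The other $e_1-1$ mismatches of row 1 are uniform in $Y_1=\mathbb Z_m\setminus\{0\}$. With $Y_b=\mathbb Z_m$ for $b>1$, the hypotheses of Theorem 3.2 hold.

For $S^*$, the surviving tables are $1,\dots,t$, and their windows lie in $\{1,\dots,m-1\}$ without wrapping around. So $C_{S^*}$ has the law of $C^*$. Theorem 3.2 now gives $\mathbb E(r-C_S)_+\le\mathbb E(r-C_{S^*})_+$ for $0\le r\le t$. For other $r$, the two sides are equal. ∎

## 4 Proof of the Segment Theorem

In this section, we prove Theorem 3.2. Fix $r$, and order the rows so that $k_1\ge\dots\ge k_g$.

### 4.1 A Shape-Independent Bound

Let $\Lambda$ be the ring of polynomials over $\mathbb F$ in variables $x_b=(x_{b,1},\dots,x_{b,e_b})$, $1\le b\le g$, that are symmetric within each row. Put
$$G=\prod_{b,i}(X+x_{b,i})^{k_b}.$$
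Let $\mathfrak a\subseteq\Lambda[X]$ be the ideal generated by $G$, $X^t$, and all $\sigma_j(x_b)$ with $j>N_b-e_b$. Define the graded vector spaces
$$L=\mathfrak a+\sum_{0\le j<t-r}\Lambda X^j,\qquad M=\Lambda[X]/L .$$

**Lemma 4.1.** $\sum_E(r-C(E))_+\le\dim M$.

*Proof.* Let $T(E)\subseteq T$ be the set of the $t-C(E)$ tables that do not collide. Let $F_E$ be the space of functions $T(E)\to\mathbb F$ modulo the polynomials of degree less than $t-r$. Then $\dim F_E=(r-C(E))_+$.

Evaluate a polynomial at $(E,\tau)$ by substituting $\tau$ for $X$ and the elements of $-E_b$ for $x_b$. The algebra $\Lambda[X]$ separates these finitely many points. So evaluation gives a surjection $\mathrm{ev}:\Lambda[X]\to\bigoplus_EF_E$.

Its kernel contains $\Lambda X^j$ for $j<t-r$. It also contains all multiples of the following polynomials, which vanish whenever $\tau\in T(E)$:

- $\prod_{b,i}\prod_{\alpha\in S_b}(X+\alpha+x_{b,i})$, whose top-degree form is $G$.
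- $\prod_{\tau\in T}(X-\tau)$, whose top-degree form is $X^t$.
- For $j>N_b-e_b$, the coefficient of $y^j$ in $\prod_{\alpha\in Y_b}(1+\alpha y)/\prod_i(1-x_{b,i}y)$, whose top-degree form is $\sigma_j(x_b)$. It vanishes because the series evaluates to $\prod_{\alpha\in Y_b\setminus E_b}(1+\alpha y)$.

Hence every homogeneous element of $L$ is congruent modulo $\ker\mathrm{ev}$ to a polynomial of lower degree. By induction on the degree, homogeneous representatives of a basis of $M$ span $\Lambda[X]/\ker\mathrm{ev}$. ∎

### 4.2 A Geometric Model

Put $d_b=t+k_b-2$. Let $V_b$ be a complex vector space with basis $\lambda_\alpha$, $\alpha\in[N_b]$. For $f\in R_{d_b}$, let $\lambda_\alpha(f)$ be the coefficient of $u^\alpha v^{d_b-\alpha}$, or zero if $\alpha>d_b$. Since $N_b\ge d_b+1$, the resulting map $V_b\to R_{d_b}^*$ is onto.

Let $\mathcal X=\prod_b\mathrm{Gr}(e_b,V_b)$. A point $W=(W_b)\in\mathcal X$ defines a homogeneous ideal $I(W)$ by
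$$I(W)_j=\{f\in R_j:\lambda(fR_{d_b-j})=0\text{ for all }b\text{ and all }\lambda\in W_b\}.$$
It contains $R_j$ for $j>d_1$. Put $\kappa(W)=\dim I(W)_{t-1}$.

A tuple $E^*$ gives a *coordinate point* $W_b=\mathrm{span}\{\lambda_\alpha:\alpha\in E_b^*\}$. Its ideal is spanned by monomials. This ideal contains $u^\tau v^{t-1-\tau}$ exactly when every $E_b^*$ avoids $\tau+[k_b]$. Thus, at a coordinate point,
$$\kappa(W)=C^*(E^*).\tag{1}$$

For a locally closed $Z\subseteq\mathcal X$, let
$$\mathcal P_Z=\{(W,[f])\in Z\times\mathbb P(R_{t-1}):f\notin I(W)\}.$$
This set is open in the product, so the projection $\pi:\mathcal P_Z\to Z$ is flat. With $X=c_1(\mathcal O(1))$, define
$$M(Z)=A(\mathcal P_Z)\Big/\sum_{0\le j<t-r}X^j\,\pi^*A(Z).$$

**Lemma 4.2.**

(a) $M(\mathcal X)\cong M$.

(b) *If $Z'\subseteq Z$ is closed, then $\dim M(Z)\le\dim M(Z')+\dim M(Z\setminus Z')$.*

(c) *If $\kappa$ is constant on $Z$, then $M(Z)\cong A(Z)^{(r-\kappa)_+}$.*

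*Proof.* (a) By Fact 2.1, the ring $A(\mathcal X\times\mathbb P(R_{t-1}))$ is $\Lambda[X]$ modulo $X^t$ and the $\sigma_j(x_b)$ with $j>N_b-e_b$. Let $\mathcal N$ be the complement of $\mathcal P_{\mathcal X}$.

Multiplication by a nonzero $f$ is injective. So the pairing $\lambda(ff')$ gives a surjection of vector bundles $V_b\otimes\mathcal O\to R_{k_b-1}^*\otimes\mathcal O(1)$ on $\mathbb P(R_{t-1})$. The locus $\mathcal N$ is cut out by the vanishing of these maps on the tautological bundles $W_b$. As a scheme, it is the fiber product of the Grassmann bundles of their kernels. It is therefore empty or smooth of the expected codimension $\sum_be_bk_b$. Its class is the top Chern class of $\bigoplus_bW_b^*\otimes R_{k_b-1}^*\otimes\mathcal O(1)$, which is $G$.

By Fact 2.1(c), every class on $\mathcal N$ is the restriction of a class on the product. By the projection formula, the image of $A(\mathcal N)$ is the ideal $(G)$. Thus $A(\mathcal P_{\mathcal X})=\Lambda[X]/\mathfrak a$, and (a) follows.

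(b) Map $t-r$ copies of the sequence of Fact 2.1(a) for $Z'\subseteq Z$ to the sequence for $\mathcal P_{Z'}\subseteq\mathcal P_Z$. Taking cokernels gives an exact sequence $M(Z')\to M(Z)\to M(Z\setminus Z')\to0$.

(c) The spaces $I(W)_{t-1}$ form a vector bundle on $Z$. Linear projection makes $\mathcal P_Z$ an affine bundle over the projective bundle of $R_{t-1}/I(W)_{t-1}$, compatibly with $\mathcal O(1)$. Hence $A(\mathcal P_Z)=\bigoplus_{j<t-\kappa}X^j\pi^*A(Z)$, and the quotient keeps $(r-\kappa)_+$ summands. ∎

### 4.3 Ideals with Fixed Betti Numbers

Fix degrees $a_0\le\dots\le a_s$ and $c_1\le\dots\le c_s$ that occur in Fact 2.2. Let $\mathcal B$ be the set of all ideals with these degrees. It is described by the inclusions $R_1I_j\subseteq I_{j+1}$ and the dimensions of $I_j$ and $R_1I_j$. So it is locally closed in a finite product of Grassmannians. The next lemma is the core of the proof.

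**Lemma 4.3.** *If $c_s\le m$, then $\dim A(\mathcal B)$ is at most the number of monomial ideals in $\mathcal B$.*

**Example 4.1.** The ideals generated by two coprime quadrics form the complement of a conic in $\mathbb P^2$. Only one of them, $(u^2,v^2)$, is monomial. The integral Chow group has a summand $\mathbb Z/2$ in codimension one. So some condition on $m$ is needed, and the lemma cannot be proved by paving $\mathcal B$ with affine spaces. △

*Proof of Lemma 4.3.* Let $\mu_l=\#\{i:a_i<c_l\}$, and set $\mu_0=0$. The first $l$ columns of $\varphi$ are supported in the rows $i<\mu_l$, and they have rank $l$ everywhere on $\mathbb P^1$. A square determinant with entries in $\mathfrak m$ vanishes somewhere on $\mathbb P^1$. Hence $\mu_l\ge l+1$ for $l\ge1$, and $\mu_s=s+1$. Put
$$D=\prod_{l=1}^s(\mu_l-l+1)(\mu_l-l),\qquad w=\prod_j\#\{i:a_i=j\}!\cdot\#\{l:c_l=j\}! .$$
We show that $\dim A(\mathcal B)\le D/w$ and that $\mathcal B$ contains at least $D/w$ monomial ideals.

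*Step 1: generators.* Let $\mathcal B'$ parametrize an ideal $I\in\mathcal B$ together with:

- lines $\mathcal E_i\subseteq I_{a_i}$ that minimally generate $I$;
- lines $\mathcal K_l\subseteq\bigoplus_i\mathcal E_i\otimes R_{c_l-a_i}$ that minimally generate the syzygies.

To choose the lines $\mathcal E_i$ of degree $j$, first choose a complete flag in $I_j/R_1I_{j-1}$. Then, for each member of the flag, choose a line that lies in its preimage but not in the preimage of the previous member. The first choice is a tower of projective bundles, and the second is an affine bundle. The lines $\mathcal K_l$ are chosen in the same way from the syzygy module. All the spaces involved have constant dimension, because the degrees are fixed. By Fact 2.1,
$$A(\mathcal B')\cong A(\mathcal B)^w .$$

Now choose a nonzero vector in each of the $2s+1$ lines. The resulting variety $\mathcal F$ parametrizes the pairs $(f,\varphi)$ of Fact 2.2. Such a pair is equivalent to a matrix $\varphi$ and the nonzero scalar relating $f$ to its minors, and the equivalence is a morphism in both directions. The rank condition on $\varphi$ is open. Thus $\mathcal F$ is an open subset of an affine space. In particular, $\mathcal B'$ is smooth and irreducible, and $A(\mathcal F)=\mathbb F$.

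Put $\eta_i=c_1(\mathcal E_i)$ and $\xi_l=c_1(\mathcal K_l)$. By Fact 2.1(a,b), passing to the nonzero vectors of a line bundle divides the Chow ring by its first Chern class. So $A(\mathcal B')/(\xi,\eta)=\mathbb F$. By induction on the degree, the classes $\xi_l,\eta_i$ generate the ring $A(\mathcal B')$.

*Step 2: relations.* On $\mathcal B'\times\mathbb P^1$, there is an exact sequence of vector bundles
$$0\to\bigoplus_l\mathcal K_l\otimes\mathcal O(-c_l)\to\bigoplus_i\mathcal E_i\otimes\mathcal O(-a_i)\to\mathcal O\to0 .$$
The Chow ring of this product is $A(\mathcal B')[z]/(z^2)$. The first $l$ summands on the left form a subbundle of the first $\mu_l$ summands in the middle. The quotient has rank $\mu_l-l$ and Chern polynomial
$$Q_l(y)=\frac{\prod_{i<\mu_l}\bigl(1+(\eta_i-a_iz)y\bigr)}{\prod_{j\le l}\bigl(1+(\xi_j-c_jz)y\bigr)} .$$
Regard $\xi,\eta$ as indeterminates, and write the coefficient of $y^{\mu_l-l+1}$ in $Q_l$ as $P_l+P_l'z$. Then $P_l$ and $P'_l$ are forms of degrees $\mu_l-l+1$ and $\mu_l-l$, and both vanish in $A(\mathcal B')$. The form $P_0=\sum_i\eta_i-\sum_l\xi_l$ also vanishes there, since the last quotient is trivial. We have found $2s+1$ relations in $2s+1$ variables, and the product of their degrees is $D$.

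*Step 3: the relations have no nonzero solution.* Let $(\xi,\eta)$ be a common zero over $\overline{\mathbb F}$. We claim that each $Q_l$ is a polynomial in $y$ of degree at most $\mu_l-l$. This holds for $Q_0=1$. If it holds for $l-1$, then $(1+(\xi_l-c_lz)y)Q_l$ has degree at most $\mu_l-l+1$. So each coefficient of $Q_l$ beyond that degree is a multiple of the preceding one. The coefficient in degree $\mu_l-l+1$ is zero by assumption, which proves the claim.

Set $z=0$ and substitute $y=1/\zeta$. The claim shows that $\prod_{j\le l}(\zeta+\xi_j)$ divides $\prod_{i<\mu_l}(\zeta+\eta_i)$ for every $l$. We can therefore choose distinct indices $\iota(1),\dots,\iota(s)$ in turn such that
$$\eta_{\iota(l)}=\xi_l,\qquad a_{\iota(l)}<c_l .$$
The remaining index $i_0$ has $\eta_{i_0}=P_0=0$.

The polynomial $Q_s$ has degree at most one, and its linear coefficient is $P_0-(\sum a_i-\sum c_l)z=0$. Thus $Q_s=1$. Taking the coefficient of $z$ gives
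$$\sum_i\frac{a_i}{1+\eta_iy}=\sum_l\frac{c_l}{1+\xi_ly}.$$
Suppose some $\xi_l$ equals $\theta\ne0$. Comparing the poles at $y=-1/\theta$ gives
$$\sum_{l:\,\xi_l=\theta}(c_l-a_{\iota(l)})\equiv0\pmod m .$$
Every term is a positive integer, and the sum over all $l$ is $a_{i_0}<c_s\le m$. This is a contradiction. Hence $\xi=0$, and so $\eta=0$. By Fact 2.3, $\dim A(\mathcal B')\le D$, and therefore $\dim A(\mathcal B)\le D/w$.

*Step 4: monomial ideals.* Consider the alternating sequences
$$a_{(0)},\,c_{(1)},\,a_{(1)},\,\dots,\,c_{(s)},\,a_{(s)}$$
that use each labelled degree once and in which every $c$ exceeds both of its neighbors. To build one, start with each $a_i$ as a separate piece. For $l=1,\dots,s$, use $c_l$ to join an ordered pair of distinct pieces. At step $l$, the entries $a_i<c_l$ form exactly $\mu_l-l+1$ pieces, and no other piece may be used. So there are $D$ sequences.

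Given a sequence, put
$$\alpha_j=\sum_{l\le j}(c_{(l)}-a_{(l-1)}),\qquad\beta_j=\sum_{l>j}(c_{(l)}-a_{(l)}).$$
Then $0=\alpha_0<\dots<\alpha_s$ and $\beta_0>\dots>\beta_s=0$. The monomials $u^{\alpha_j}v^{\beta_j}$ minimally generate an ideal of finite colength, whose minimal syzygies join consecutive generators. Since $\sum a_i=\sum c_l$, the generators have degrees $\alpha_j+\beta_j=a_{(j)}$, and the syzygies have degrees $\alpha_j+\beta_{j-1}=c_{(j)}$. So the ideal lies in $\mathcal B$. It determines the sequence up to relabelling equal degrees, which can be done in $w$ ways. This gives $D/w$ monomial ideals. ∎

### 4.4 Summing over Strata

For $W\in\mathcal X$ and each row $b$, define
$$J_b=\{f\in R_{d_b}:\lambda(fR_{d_{b'}-d_b})=0\text{ for all }b'<b,\ \lambda\in W_{b'}\},$$
$$J_b'=\{f\in J_b:\lambda(f)=0\text{ for all }\lambda\in W_b\}.$$
Write $I=I(W)$. The space $(I:\mathfrak m)_j$ is cut out by the conditions from the rows with $d_b>j$. So if $b_0,\dots,b_1$ are the rows with $d_b=j$, then
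$$(I:\mathfrak m)_j=J_{b_0}\supseteq J'_{b_0}=J_{b_0+1}\supseteq\dots\supseteq J'_{b_1}=I_j .\tag{2}$$
If there is no such row, then $(I:\mathfrak m)_j=I_j$.

A *stratum* is a nonempty level set of the vector of all the numbers $\dim I_j$ (for $j\le d_1$), $\dim J_b$, and $\dim J'_b$. These numbers are dimensions of kernels of bundle maps, so they are upper semicontinuous. Hence the strata are locally closed. A stratum whose vector is coordinatewise maximal among those remaining is closed in their union. We can thus remove the strata from $\mathcal X$ one at a time as closed subsets.

**Lemma 4.4.** *For every stratum $Z$, $\dim A(Z)$ is at most the number of coordinate points in $Z$.*

*Proof.* By (2) and Fact 2.2, the syzygy degrees of $I(W)$ are constant on $Z$, and they are at most $d_1+2=t+k_1\le m$. The generator degrees are also constant, because
$$(1-y)^2\sum_j(\dim I_j)\,y^j=\sum_iy^{a_i}-\sum_ly^{c_l}.$$
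So $W\mapsto I(W)$ maps $Z$ to a variety $\mathcal B$ to which Lemma 4.3 applies. If $I(W)=R$, we take $\mathcal B$ to be the single monomial ideal $R$, for which the conclusion of that lemma is trivial.

Put $\nu_b=\dim J_b-\dim J'_b$. A point of $Z$ above $I\in\mathcal B$ is equivalent to the following choices.

1. Chains of subspaces as in (2), with the prescribed dimensions.
2. For each $b$, an $(e_b-\nu_b)$-dimensional subspace $U_b$ of the kernel of the surjection $V_b\to J_b^*$.
3. For each $b$, a linear lift of $(J_b/J_b')^*\subseteq J_b^*$ to $V_b/U_b$.

Indeed, the image of $W_b$ in $J_b^*$ is $(J_b/J_b')^*$. So $W$ determines these data, with $U_b$ the kernel of $W_b\to J_b^*$.

Conversely, given the data, let $W_b\subseteq V_b$ be the preimage of the lifted subspace. We check that $I(W)_j=I_j$ by downward induction on $j$. Both equal $R_j$ for $j>d_1$. If they agree in degree $j+1$, then $I(W)_j$ is the part of $(I:\mathfrak m)_j$ killed by the rows with $d_b=j$. Imposing these rows in order produces the chosen chain, which ends at $I_j$. If there is no such row, then $(I:\mathfrak m)_j=I_j$ by the choice of $\mathcal B$. Thus $W\in Z$.

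Both constructions use kernels and images of bundle maps of constant rank, so they are mutually inverse morphisms.

Choices 1 and 2 form a tower of Grassmann bundles over $\mathcal B$, and choice 3 is an affine bundle. Hence $\dim A(Z)=K\dim A(\mathcal B)$, where $K$ is the product of the binomial coefficients of the tower. If $I$ is monomial, there are exactly $K$ ways to make choices 1 and 2 with coordinate subspaces. Taking the coordinate lift in choice 3 gives $K$ distinct coordinate points above $I$. Lemma 4.3 completes the proof. ∎

*Proof of Theorem 3.2.* The function $\kappa$ has a constant value $\kappa(Z)$ on each stratum $Z$. By Lemmas 4.1, 4.2, and 4.4, and by (1),
$$\sum_E(r-C(E))_+\le\dim M(\mathcal X)\le\sum_Z(r-\kappa(Z))_+\dim A(Z)\le\sum_{E^*}(r-C^*(E^*))_+ .\qquad∎$$

## 5 Theoretical Analysis of Circular Schemes

### 5.1 Quality Comparison

Consider one row, a shape $S$ of weight $k\ge1$, and an object whose hash values match the query's independently with probability $p\in(0,1)$. Every such shape has $\mathbb E\,C_S=mp^k$.

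**Corollary 5.1.** *Let $m$ be prime.*

(a) *We have $\Pr[C_S\ge1]\ge\Pr[|LCCS|\ge k]$, with equality if and only if $S$ is an arithmetic progression in $\mathbb Z_m$.*

(b) *The contiguous shape maximizes the expected number $\mathbb E(C_S-1)_+$ of duplicate retrievals.*

(c) *For every $\ell$, the contiguous shape has the lowest recall when a uniformly random set of $\ell$ tables is kept.*

*Proof.* Condition on the Hamming distance and apply Theorem 3.1 to the functions $(1-x)_+$, $(x-1)_+$, and $\binom{m-x}{\ell}/\binom m\ell$. Each is convex on $\{0,\dots,m\}$.

It remains to treat equality in (a). An arithmetic progression is the image of $[k]$ under an affine permutation of $\mathbb Z_m$, so it gives the same law.

Now suppose that $S$ is not a progression, so $k\le m-2$. For each $d\ne0$, the set $S$ splits into at least two maximal progressions of difference $d$. Hence $|S\cup(S+d)|\ge k+2$. When exactly $k+1$ positions match, we therefore have $C_S\le1$, while $C_{S^*}=2$ with positive probability. The conditional means are equal, so the recall of $S$ is strictly larger at this distance. ∎

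**Example 5.1.** Primality is necessary. Let $m$ be composite, and let $S$ be a subgroup of order $k$ with $1<k<m$. When exactly $k$ positions match, $S$ succeeds on $m/k$ match sets, while $[k]$ succeeds on $m$. So Theorem 3.1 fails. △

### 5.2 Size of the Gap

Standard Poisson approximation shows how much is at stake. Suppose each of a family of events is independent of all those outside its neighborhood. By [1, Theorem 1], the probability that none occurs is within $b_1+b_2$ of $\exp(-\sum\Pr[\text{event}])$. Here $b_1$ sums the products of probabilities over neighboring pairs, including equal ones, and $b_2$ sums the joint probabilities over distinct neighboring pairs.

For $[k]$, use the events that a mismatch is followed by $k$ matches. Distinct overlapping events exclude each other. For $m\ge2k+2$, this gives
$$\left|\Pr[C_{S^*}=0]-e^{-m(1-p)p^k}\right|\le m(2k+1)p^{2k}+p^m .$$
If all nonzero differences of $S$ are distinct, two tables share at most one hash value. Such a shape can be chosen greedily when $m>2k^3$, and
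$$\left|\Pr[C_S=0]-e^{-mp^k}\right|\le2mk^2p^{2k-1}.$$
Fix $p$, and let $k\to\infty$ with $mp^k$ tending to a positive constant. A miss probability $\delta$ for LCCS then becomes $\delta^{1/(1-p)}$ for such a shape. At $p=1/2$, a miss rate of 10% becomes 1%.

### 5.3 Sumsets and Coverings

Rows of unequal weights with one mismatch each give two further results.

**Corollary 5.2.** *For $B_0,\dots,B_n\subseteq\mathbb F$ and $y\in\mathbb F^n$, let*
$$\mathrm{rep}(y)=\#\{\beta\in B_0:y_i-\beta\in B_i\text{ for }1\le i\le n\}.$$
*For all prescribed sizes $|B_i|$ and every $r\ge1$, intervals minimize $\sum_y\min(r,\mathrm{rep}(y))$.*

*Proof.* Take $S_0=\mathbb F\setminus(-B_0)$ and $S_i=\mathbb F\setminus B_i$, with single mismatches $\varepsilon_0,\dots,\varepsilon_n$. Then $C_S=\mathrm{rep}(y)$ for the uniform vector $y_i=\varepsilon_i-\varepsilon_0$. Apply Theorem 3.1 to $-\min(r,x)$. Complements of intervals are intervals, and translating one $S_i$ does not change the law. ∎

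The case $n=1$ is Pollard's theorem [17]. The case $r=1$, under the restrictions $|B_0|+|B_i|\le m+1$, is [8, Theorem 3.2].

**Corollary 5.3.** *Translate measurable sets $B_1,\dots,B_n\subseteq\mathbb R/\mathbb Z$ independently and uniformly, and let $U$ be the measure left uncovered. Let $U^*$ be the same variable for arcs of lengths $|B_1|,\dots,|B_n|$. Then $U\le_{cx}U^*$ and $\Pr[U=0]\le\Pr[U^*=0]$.*

*Proof.* Changing one set in measure $\epsilon$ changes $U$ and $U^*$ by at most $\epsilon$. So we may assume that each $B_i$ is a finite union of arcs.

Take $S_i=\{-j:j/m\in B_i\}$, and round each translation down to a multiple of $1/m$ to obtain the mismatch of row $i$. Then $C_S/m=U+O(1/m)$ uniformly, and likewise $C_{S^*}/m=U^*+O(1/m)$. Letting $m\to\infty$ through the primes proves the first claim. For the second, use $\psi(x)=(1-x/\epsilon)_+$ and let $\epsilon\to0$. ∎

## 6 Related Work

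The advantage of spaced seeds was discovered by Ma, Tromp, and Li [15]. The clumping calculation in Section 5.2 is its usual explanation and is not new. The closest exact comparison is the theorem of Keich et al. [12] on the line. Theorem 3.1 treats the circle, fixes the Hamming distance, and covers every convex statistic.

Kim and Potukuchi [13] gave a combinatorial proof of the bound in [8], with partial results for larger sets. Linear algebra was used for Pollard-type inequalities by Caldeira and Dias da Silva [3]. For random coverings, Huffer and Shepp [9] compare arcs of different lengths, while Corollary 5.3 compares arcs with arbitrary sets.

Passing to top-degree forms, as in Lemma 4.1, is a standard method used for example by Garsia and Procesi [7]. When $r=1$ and all $k_b=e_b=1$, our geometric model is closely related to the spanning line configurations of Pawlowski and Rhoades [16]. The ideal generated by the initial coefficients of the square of a polynomial, which corresponds to weight two, was studied by Bai, Gorsky, and Kivinen [2].

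The varieties $\mathcal B$ are the Betti strata studied by Iarrobino [10]. Counting Chow classes by monomial ideals goes back to Ellingsrud and Strømme [5], who use an affine paving. Example 4.1 rules out that route here, and the complete intersection in Lemma 4.3 replaces it.

## 7 Conclusion

We have shown that on a circle of prime length, the contiguous window of LCCS-LSH makes the collision number as variable as possible. This holds at every distance and for any weights. On a single hash string, every shape that is not an arithmetic progression gives strictly higher recall for the same expected number of collisions.

Contiguity still has an algorithmic benefit, since the links between consecutive sorted lists in the Circular Shift Array of [14] rely on it. We make no claim about running time. We also leave open which shapes are extremal for composite $m$, including the powers of two used in the experiments of [14].
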